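# Screening of inactive features by sparse minimum Redundancy Maximum Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse minimum Redundancy Maximum Relevance (SmRMR), which includes the HSIC-LASSO, is known to estimate a pseudo-true vector of feature weights. We determine all feature distributions for which this vector vanishes on the inactive features, whatever the response. For the projection correlation, this happens if and only if the features are mutually independent. For HSIC with arbitrary characteristic kernels, the only further cases come from isolated pairs whose normalized HSIC equals their squared maximal correlation, and no such dependent pair has a joint density. In a class of Gaussian linear models with autoregressive features, we prove that every feature has a positive weight, even when only one is active. Finally, a knockoff filter built from separate fits makes asymptotically no false discovery in that class, but its false discovery rate can be arbitrarily close to one in other Gaussian linear models.

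## 1 Introduction

Marginal screening retains any feature that is sufficiently associated with the response, including features that are merely correlated with an active one. The minimum Redundancy Maximum Relevance (mRMR) principle of Peng et al. (2005) addresses this by charging for dependence among the selected features. Its continuous versions include the quadratic program of Rodriguez-Lujan et al. (2010), the HSIC-LASSO of Yamada et al. (2014), and the SmRMR procedure of Naylor et al. (2025).

The theory of these methods concerns the minimizer of a population loss. Poignard and Yamada (2020) study the recovery of its support. Naylor et al. (2025) assume that it is sparse, and prove that its value and its zeros are consistently estimated. The goal of screening, however, is to discard the features on which the conditional law of the response does not depend. This raises the following question: *for which feature distributions are the inactive features guaranteed to have zero population weight?*

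Some related limitations are known. Brown et al. (2012) derive information-theoretic criteria, including mRMR, as approximations to a conditional likelihood under independence assumptions. Liu and Ruan (2024) show that maximizing the joint HSIC can omit active features, and they note that their counterexamples do not cover the HSIC-LASSO. Raskutti et al. (2026) ask, for feature importance methods in general, which notion of irrelevance a zero score identifies. The irrepresentable condition of Zhao and Yu (2006) addresses a different issue: there the population coefficient has the right support, and errors come from estimating it with a penalty. To our knowledge, the question above has not been studied.

We answer it for both association measures of Naylor et al. (2025), without a parametric model. The answer rests on a comparison with the maximal correlation. To screen one feature off from another for all responses, in both directions, their redundancy must be at least their squared maximal correlation. Both measures are at most that quantity, and the cases of equality can be classified. We then show that the failure is not confined to specially chosen responses: in one of the simulation models of Naylor et al. (2025), the pseudo-true parameter has no zero entry. We also determine the consequences for their knockoff statistic.

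Section 2 gives the framework. Section 3 states the classification and the result for autoregressive features. Section 4 concerns the false discovery rate (FDR), and Section 5 gives examples. The proofs are in the Appendix.

***Notations.*** Inequalities between vectors are entrywise. We write $\operatorname{supp}\theta$ for the support of $\theta$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The vector $X_{-j}$ is $X$ without its $j$-th entry. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, and $\preceq$ the positive semidefinite order. Convolution is denoted by $*$.

## 2 Framework

### 2.1 Feature screening

A *design* is the law of a vector $X=(X_1,\dots,X_p)$ of real features. A *response* is a real variable $Y$ jointly distributed with $X$. A set $S$ is *sufficient* for $Y$ if $Y$ and $X$ are conditionally independent given $X_S$.

When there is a smallest sufficient set, it is the active set, and the other features are inactive. This is the case, for instance, when $X$ has a positive density.

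### 2.2 Penalized mRMR

For an association measure $\mathrm D$, define the redundancies $K_{jk}=\mathrm D(X_j,X_k)$ and the relevances $J_k=\mathrm D(X_k,Y)$. When $K$ is positive definite, the pseudo-true parameter is
$$
\theta^*=\Theta(K,J):=\operatorname*{argmin}_{\theta\ge0}\ \tfrac12\theta^\top K\theta-J^\top\theta. \tag{2.1}
$$
SmRMR adds $\sum_k\mathbf p_\lambda(\theta_k)$ to this loss, where $\mathbf p_\lambda$ is the LASSO, SCAD or MCP penalty. We use only the bounds
$$
0\le \mathbf p_\lambda'(x)\le\lambda,\qquad x+\mathbf p_\lambda'(x)\ge c\lambda\qquad(x\ge0), \tag{2.2}
$$
where $c=1$ for LASSO and SCAD, and $c=\min(1,b_{\rm mcp})$ for MCP.

A vector $\theta\ge0$ is *stationary* if
$$
(K\theta)_k+\mathbf p_\lambda'(\theta_k)\ge J_k\quad\text{for all }k,\quad\text{with equality when }\theta_k>0. \tag{2.3}
$$
Every local minimizer is stationary. The estimator $\widehat\theta_n$ is any stationary point obtained when $K$ and $J$ are replaced by their V-statistic estimators from $n$ independent observations.

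**Definition 2.1.** A design is *safe* if $\operatorname{supp}\theta^*\subseteq S$ for every response and every set $S$ sufficient for it. It is *1-safe* if this holds whenever $S$ has one element.

Safety only asks that inactive features be discarded. It does not ask that all active features be found.

### 2.3 Association measures

Both measures have the form
$$
\mathrm D(U,V)=\mathbb E\big[\tau_U(U_1,\dots,U_q)\,\tau_V(V_1,\dots,V_q)\big]\in[0,1], \tag{2.4}
$$
where the $(U_i,V_i)$ are independent copies of $(U,V)$, and $\tau_U,\tau_V$ are bounded, centered and of unit variance.

#### 2.3.1 Projection correlation (PC)

Let $U$ have a continuous distribution function $F_U$. For distinct real points, the angle at $x_3$ between $x_1$ and $x_2$ is $\pi(I_1+I_2-2I_1I_2)$, where $I_i=\mathbf 1\{x_i\le x_3\}$. Centering in $x_1,x_2$ and normalizing shows that the squared projection correlation of Zhu et al. (2017) is (2.4) with $q=3$ and
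$$
\tau_U(x_1,x_2,x_3)=\sqrt{30}\,\big(I_1-F_U(x_3)\big)\big(I_2-F_U(x_3)\big).
$$
Equivalently, it is the normalized measure of Hoeffding (1948),
$$
\mathrm D(U,V)=30\int(F_{UV}-F_UF_V)^2\,dF_{UV}. \tag{2.5}
$$

#### 2.3.2 Hilbert–Schmidt Independence Criterion (HSIC)

Let $\phi_U$ be the feature map of the kernel used for $U$, centered so that $\mathbb E\phi_U(U)=0$. The normalized version of the HSIC of Gretton et al. (2005) is (2.4) with $q=2$ and
$$
\tau_U(x,x')=\frac{\langle\phi_U(x),\phi_U(x')\rangle}{\mathrm{HSIC}(U,U)^{1/2}}.
$$
A kernel is *characteristic* if its mean embedding is injective on probability measures. The Gaussian and Laplace kernels are examples.

## 3 Asymptotic properties

The following conditions hold throughout.

**Assumption 3.1.** For PC, the features and responses have continuous distribution functions. For HSIC, they are non-constant, and each has its own bounded, continuous, characteristic kernel.

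**Assumption 3.2.** The matrix $K$ is positive definite.

Assumption 3.2 makes $\theta^*$ unique and gives $K_{jk}<1$ for $j\ne k$. Statements about samples are for fixed $p$ and for any possibly data-driven $\lambda_n\to0$ in probability. Then $\widehat\theta_n\to\theta^*$ in probability by Lemma A.1. Hence a feature with $\theta_j^*>0$ is selected with probability tending to one.

Let $\rho_{jk}$ be the maximal correlation of $X_j$ and $X_k$, that is, the supremum of the correlations between square-integrable functions of the two features (Rényi, 1959). We call the pair *tight* if $K_{jk}=\rho_{jk}^2$. Independent pairs are tight.

**Proposition 3.3.** *For both measures, $K_{jk}\le\rho_{jk}^2$. For PC, $K_{jk}\le(\rho_{jk}^2+2\rho_{jk}^3)/3$. A tight pair of distinct features is independent if the measure is PC, or if the pair has a Lebesgue density.*

Our first theorem shows that any gap in this inequality puts weight on inactive features.

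**Theorem 3.4.** *Let $0<\gamma<\rho_{jk}^2-K_{jk}$. After possibly exchanging $j$ and $k$, there is a response with sufficient set $\{k\}$ and $J_k>0$ such that, for each of the three penalties and every $\lambda\ge0$, every stationary point satisfies*
$$
\theta_k\le J_k,\qquad \sum_{l\ne k}\theta_l\ge\gamma J_k-\lambda .
$$

The next theorem is our main result.

**Theorem 3.5.**

*(i) A design is 1-safe if and only if all pairs of features are tight.*

*(ii) A design is safe if and only if all pairs are tight and the features split into mutually independent blocks of size one or two.*

*In particular, suppose that the measure is PC, or that every pair of features has a Lebesgue density. Then the design is 1-safe if and only if the features are pairwise independent, and safe if and only if they are mutually independent.*

For mutually independent features, $K$ is the identity and $\theta^*=J$. Thus, among designs with a density, SmRMR is guaranteed to discard the inactive features exactly when its target is that of marginal screening. No choice of characteristic kernels or bandwidths changes this. For HSIC, the responses constructed in the proof are binary, so the theorem also holds if only two-class problems are considered.

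A non-vanishing penalty can remove the weights produced by Theorem 3.4. One weak active feature is enough to defeat this remedy.

**Corollary 3.6.** *Fix a penalty, and append an independent feature $X_{p+1}$ to a design that is not safe. There are a response with $J_{p+1}>0$, a sufficient set $S$, and an index $j\notin S$ such that, for every $\lambda\ge0$, every stationary point with $\theta_{p+1}>0$ also has $\theta_j>0$.*

We now turn to linear responses. For Gaussian variables, HSIC is understood with Gaussian kernels whose bandwidths are a common multiple of the standard deviations. The population median heuristic has this form.

**Assumption 3.7.** The features are $X_k=Z(t_k)$, where $t_1<\dots<t_p$ and $Z$ is a centered Gaussian process with covariance $e^{-|t-t'|}$. The response is $Y=\sum_k\beta_kX_k+\varepsilon$, with $\beta\ge0$, $\beta\ne0$, and independent non-degenerate Gaussian noise. Either $\beta$ has one non-zero entry, or $\max_k\operatorname{corr}(X_k,Y)^2\le1/3$.

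Equally spaced sites give the autoregressive covariance $c^{|k-l|}$, for any $c\in(0,1)$.

**Theorem 3.8.** *Suppose that Assumption 3.7 holds.*

*(i) For both measures, $\theta^*=K^{-1}J$, and $\theta_k^*>0$ for every $k=1,\dots,p$.*

*(ii) Keep $Y$ fixed and add inactive features, so that the finite sets of sites increase to a dense subset of $\mathbb R$. For PC, the proportion of $\sum_k\theta_k^*$ carried by the active features tends to zero.*

In these models the first-order condition $K\theta^*=J$ assumed by Naylor et al. (2025) holds, but the pseudo-true parameter is not sparse. For fixed $p$, SmRMR selects all $p$ features with probability tending to one.

## 4 FDR control

One may hope that a knockoff step (Barber and Candès, 2015) removes the inactive features. Let $X\sim N(0,\Sigma)$ have unit variances. A Gaussian model-X knockoff $\widetilde X$ (Candès et al., 2018) has the law of $X$, is jointly Gaussian with $X$, is independent of $Y$ given $X$, and satisfies
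$$
\operatorname{cov}(X,\widetilde X)=\Sigma-\operatorname{diag}(d_1,\dots,d_p).
$$
We assume $0<d_k<2$. The equicorrelated construction takes $d_k=\min\{1,2\lambda_{\min}(\Sigma)\}$.

The loss displayed in equation (4.1) of Naylor et al. (2025) has no redundancy terms between original and knockoff features. It therefore separates into two SmRMR problems, with solutions $\widehat\theta_n$ for $(X,Y)$ and $\widetilde\theta_n$ for $(\widetilde X,Y)$. With $\widehat W=\widehat\theta_n-\widetilde\theta_n$, the filter selects $\{k:\widehat W_k\ge T\}$, where $T$ is the smallest non-zero value $t$ among the $|\widehat W_k|$ such that
$$
\frac{1+\operatorname{card}\{k:\widehat W_k\le-t\}}{1\vee\operatorname{card}\{k:\widehat W_k\ge t\}}\le\alpha. \tag{4.1}
$$
Nothing is selected if there is no such value. Since $p$ is fixed, no preliminary screening is needed.

**Theorem 4.1.** *Let $\alpha\in(0,1)$. The following statements hold for both measures and all three penalties.*

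*(i) Under Assumption 3.7, the probability that the filter selects an inactive feature tends to zero.*

*(ii) For every $p\ge1+2/\alpha$, there is a Gaussian linear model with one active feature in which the false discovery proportion, with exact equicorrelated knockoffs, tends to $(p-2)/(p-1)$ in probability.*

Here a false discovery is an inactive feature. The FDR theorem of Naylor et al. (2025) counts instead the selected features outside $\operatorname{supp}\theta^*$. Part (ii) shows that it cannot be read as a guarantee about the active set.

There is a simple repair. Fit one SmRMR problem to all $2p$ features, including the cross terms $\mathrm D(X_k,\widetilde X_l)$, with a solver that treats the features symmetrically. Swapping $X_k$ with $\widetilde X_k$ then changes only the sign of $\widehat W_k$, so the finite-sample FDR theorem of Candès et al. (2018) applies.

## 5 Examples

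**Tight pairs.** For HSIC, any two binary features form a tight pair, since $K_{jk}$ and $\rho_{jk}^2$ both equal their squared correlation. Every binary design is therefore 1-safe. It is not safe as soon as one feature is dependent on two others.

For a non-binary example, let $X_j$ equal $X_k$ with probability $q<1$, and an independent copy otherwise. With a common kernel, $\rho_{jk}=q$ and $K_{jk}=q^2$.

**Gaussian pairs.** Two jointly Gaussian features with correlation $r$ have maximal correlation $|r|$. For PC, the gap in Theorem 3.4 is thus at least $\frac23r^2(1-|r|)$, which is $1/12$ at $r=1/2$.

**A simulation model.** Model 1.d of Naylor et al. (2025) has covariance $2^{-|k-l|}$, ten active features spaced ten apart, unit coefficients and unit noise variance. Then $\operatorname{var}Y>11$ and
$$
\max_k\operatorname{cov}(X_k,Y)\le1+2\sum_{i\ge1}2^{-10i}<1.002.
$$
All squared correlations with $Y$ are below $0.1$, so Theorem 3.8 applies. With $p=5000$, the active set has 10 elements and the pseudo-true support has 5000.

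## 6 Conclusion

We have classified the designs on which population SmRMR always discards the inactive features. Apart from isolated tight pairs, the features must be independent. Guarantees about the pseudo-true support therefore need additional assumptions on the response before they apply to the active set.

These results concern selection, and do not measure predictive performance. The sample statements are for fixed $p$, and we do not claim that the constant $1/3$ in Assumption 3.7 is optimal.

## Appendix A. Preliminary results

**Lemma A.1.** *The map $\Theta$ is continuous on positive definite $K$ and $J\in\mathbb R^p$. Every stationary point equals $\Theta(K,J-u)$ for some $u\in[0,\lambda]^p$. Consequently, $\widehat\theta_n\to\theta^*$ in probability when $\lambda_n\to0$ in probability.*

*Proof.* Adding the variational inequalities for $\theta=\Theta(K,J)$ and $\theta'=\Theta(K',J')$ gives
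$$
\lambda_{\min}(K')\,\|\theta'-\theta\|_2\le\|J'-J\|_2+\|(K'-K)\theta\|_2 .
$$
The second claim is (2.3) with $u_k=\mathbf p'_\lambda(\theta_k)$. The last follows from the consistency of bounded V-statistics. ∎

Let $\mathcal H_S$ be the space of centered square-integrable functions of $X_S$. Write $\mathcal H=\mathcal H_{\{1,\dots,p\}}$ and $\mathcal H_k=\mathcal H_{\{k\}}$. Let $P_k=\mathbb E[\,\cdot\mid X_k]$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_k$, so that $\rho_{jk}=\|P_jP_k\|$.

**Lemma A.2.** *There are bounded positive operators $B_k=P_kB_kP_k$ on $\mathcal H$, with $B_k$ injective on $\mathcal H_k$, that have the following property. For every $g\in\mathcal H_S$ with $|g|\le1$, some response $Y_g$ has sufficient set $S$ and relevances*
$$
J_k(g)=\langle g,B_kg\rangle,\qquad k=1,\dots,p.
$$
*For HSIC, the $B_k$ are Hilbert–Schmidt and $\operatorname{tr}(B_jB_k)=K_{jk}$.*

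*Proof.* Let $\xi\in\{0,1\}$ satisfy $\mathbb P(\xi=1\mid X)=(1+g)/2$.

For HSIC, let $B_k$ be the integral operator with kernel $\tau_{X_k}(X_k,X_k')$. The trace identity is (2.4). Take $Y_g=\xi$. Then $\tau_\xi(\xi,\xi')=(2\xi-1)(2\xi'-1)$ for any characteristic kernel, which gives the formula for $J_k(g)$.

Moreover, $\langle g,B_kg\rangle$ is a positive multiple of $\|\mathbb E[g\,\phi_{X_k}(X_k)]\|^2$. If it vanishes for some $g\in\mathcal H_k$, the measures $g_+\,d\mathbb P_{X_k}$ and $g_-\,d\mathbb P_{X_k}$ have the same mass and the same embedding. They coincide, so $g=0$.

For PC, take $Y_g=\xi+V$, with $V$ independent and uniform on $(0,1)$. Put $U_k=F_{X_k}(X_k)$ and $\Psi(y)=\min(y,2-y)/2$. For $0\le y\le2$,
$$
\operatorname{cov}\big(\mathbf 1\{U_k\le u\},\mathbf 1\{Y_g\le y\}\big)=-\Psi(y)\,\mathbb E[g\mathbf 1\{U_k\le u\}].
$$
Since $\mathbb E[\Psi(Y_g)^2\mid X]=1/12$, formula (2.5) gives
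$$
J_k(g)=\frac52\int_0^1\big(\mathbb E[g\mathbf 1\{U_k\le u\}]\big)^2du .
$$
This bounded quadratic form defines $B_k$. It depends on $g$ only through $P_kg$, and vanishes only when $P_kg=0$. ∎

We define $J(g)$ by the same formula for all $g\in\mathcal H$, and put $\theta(g)=\Theta(K,J(g))$. The map $g\mapsto\theta(g)$ is continuous and homogeneous of degree two, and bounded functions are dense in $\mathcal H_S$. A safe design therefore satisfies
$$
\operatorname{supp}\theta(g)\subseteq S\quad\text{for all }S\text{ and all }g\in\mathcal H_S. \tag{A.1}
$$

The next lemma brings in the maximal correlation.

**Lemma A.3.** *Let $\Lambda\ge0$. If $P_kB_jP_k\preceq\Lambda B_k$ and $P_jB_kP_j\preceq\Lambda B_j$, then $\rho_{jk}^2\le\Lambda$. If both relations are equalities, then $P_kP_jP_k=\Lambda P_k$.*

*Proof.* Put $M=P_kP_jP_k$. Then
$$
MB_kM=P_k(P_jB_kP_j)P_k\preceq\Lambda P_kB_jP_k\preceq\Lambda^2B_k .
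$$
Multiplying on both sides by $B_k^{1/2}$ gives $(B_k^{1/2}MB_k^{1/2})^2\preceq(\Lambda B_k)^2$. The square root is operator monotone, so $B_k^{1/2}MB_k^{1/2}\preceq\Lambda B_k$. The range of $B_k^{1/2}$ is dense in $\mathcal H_k$, hence $M\preceq\Lambda P_k$. Finally, $\|M\|=\rho_{jk}^2$. If the two hypotheses are equalities, so is each of these operator inequalities. ∎

**Lemma A.4.** *For a jointly Gaussian pair with correlation $r$, both measures have the form*
$$
\mathrm D=f(r)=\sum_{m\in\{2,4,\dots\}}w_mr^m,\qquad w_m\ge0,\quad\sum_mw_m=1,\quad 0<w_2<1.
$$
*For PC, $\sum_mmw_m=\infty$.*

*Proof.* After standardization, both variables have the same function $\tau$ in (2.4). Mehler's formula gives the series, where $w_m$ is the squared norm of the component of $\tau$ of total Hermite degree $m$. Only positive even degrees occur, because $\tau$ is centered and $\tau(-x)=\tau(x)$ almost everywhere.

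Let $G_1,G_2,G_3$ be independent standard normal variables. The expectation $\mathbb E[\tau\, G_1G_2]$ is positive for HSIC, by the injectivity in Lemma A.2. For PC it equals $\sqrt{30}\,\mathbb E[e^{-G_3^2}]/(2\pi)>0$. Thus $w_2>0$. A bounded non-constant function is not a polynomial, so $w_2<1$.

If $\sum mw_m$ were finite, $\tau$ would have a square-integrable weak gradient for the Gaussian measure. This fails for PC, where $\tau$ jumps across the hyperplane $x_1=x_3$. ∎

From now on, $m$ and $M$ run over the positive even integers. Put
$$
\kappa(t)=\sum_mw_me^{-m|t|},\qquad \kappa_M(t)=\sum_{m\le M}w_me^{-m|t|}.
$$
Under Assumption 3.7, $K_{kl}=\kappa(t_k-t_l)$. Parts (ii) and (iii) of the next lemma are standard potential theory; see Berg and Forst (1975), and Matheron (1986) on the positivity of kriging weights. We include a proof because we need strict inequalities.

**Lemma A.5.**

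*(i) We have $\kappa_M=\kappa*\nu_M$, where $\nu_M$ is a positive measure of mass at most one that is absolutely continuous except for an atom at $0$. The absolutely continuous part of $\nu_2$ is non-zero. For PC, the atoms vanish.*

*(ii) For every $\varphi\in C_c^\infty(\mathbb R)$ there is $\mathcal A\varphi\in L^1(\mathbb R)$ with $\kappa*\mathcal A\varphi=\varphi$.*

*(iii) For distinct sites $t_1,\dots,t_p$, the matrix $K=(\kappa(t_k-t_l))$ is positive definite. The vector $b(t)=K^{-1}(\kappa(t_k-t))_{k\le p}$ has strictly positive entries whenever $t$ is not a site. All off-diagonal entries of $K^{-1}$ are strictly negative.*

*Proof.* We use the representation of Stieltjes functions (Schilling et al., 2012, Chapter 7). If $F$ is analytic on $\mathbb C\setminus(-\infty,0]$, non-negative on $(0,\infty)$, and satisfies $\operatorname{Im}F\le0$ on the upper half-plane, then
$$
F(x)=\frac{a_0}x+a_1+\int_{(0,\infty)}\frac{\sigma(dz)}{x+z}, \tag{A.2}
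$$
where $a_0,a_1\ge0$ and $\sigma$ is a positive measure with $\int(1+z)^{-1}\sigma(dz)<\infty$.

The Fourier transform of $\kappa$ is $h(\omega^2)$, where
$$
h(x)=\sum_m\frac{2mw_m}{x+m^2}.
$$
It is positive, so $K$ is positive definite. Since $\operatorname{Im}h<0$ on the upper half-plane, $h$ has no zero in the slit plane. Define $h_M$ likewise from $\kappa_M$.

(i) Let $\operatorname{Im}x>0$. The argument of $(x+m^2)^{-1}$ lies in $(-\pi,0)$ and increases with $m$. Hence $(h-h_M)/h_M$ is zero or has argument in $(0,\pi)$, and so $\operatorname{Im}(h_M/h)\le0$.

Apply (A.2) to $h_M/h$. This function is at most one on $(0,\infty)$, so $a_0=0$. Fourier inversion gives
$$
\nu_M=a_1\delta_0+\Big(\int\frac{e^{-\sqrt z|t|}}{2\sqrt z}\,\sigma(dz)\Big)dt,
$$
with mass $h_M(0)/h(0)\le1$. For $M=2$ the ratio $h_M/h$ is not constant, so $\sigma\ne0$. Finally,
$$
a_1=\lim_{x\to\infty}\frac{h_M(x)}{h(x)}=\frac{\sum_{m\le M}mw_m}{\sum_mmw_m},
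$$
which is zero for PC.

(ii) Since $\operatorname{Im}(xh(x))>0$ on the upper half-plane, (A.2) applies to $1/(xh(x))$. With new $a_0,a_1,\sigma$,
$$
\frac1{h(x)}=a_0+a_1x+\int\frac{x}{x+z}\,\sigma(dz).
$$
Here $\sigma\ne0$, because $\kappa$ is not a single exponential. The function $\eta(y)=\frac12\int\sqrt z\,e^{-\sqrt zy}\sigma(dz)$ is therefore strictly positive on $(0,\infty)$, and $\int_0^\infty(1\wedge y^2)\eta(y)\,dy<\infty$. Define
$$
\mathcal Au(t)=a_0u(t)-a_1u''(t)+\int_0^\infty\big(2u(t)-u(t+y)-u(t-y)\big)\eta(y)\,dy .
$$
This operator maps $C_c^\infty$ into $L^1$ and has Fourier multiplier $1/h(\omega^2)$, which proves (ii).

(iii) The function $u=b_k$ is a linear combination of the $\kappa(\cdot-t_l)$. It is continuous, is smooth away from the sites, tends to zero at infinity, and satisfies $u(t_l)=\mathbf 1\{l=k\}$.

If the support of $\varphi\in C_c^\infty$ avoids the sites, then (ii) gives $\int u\,\mathcal A\varphi=0$. The second differences of $u$ are $O(1\wedge y^2)$ uniformly on that support, so Fubini's theorem and integration by parts give $\int\varphi\,\mathcal Au=0$. Thus $\mathcal Au$, which is continuous away from the sites, vanishes there.

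Suppose that $u\le0$ at some point that is not a site. Then $u$ attains a non-positive global minimum at a point $t^*$ that is not a site. The first two terms of $\mathcal Au(t^*)$ are non-positive. The integral is strictly negative, since $u$ is not constant and $\eta>0$. This contradiction proves that $b_k>0$ away from the sites.

Apply this result to the sites other than $t_l$, at the point $t=t_l$. The vector $(K_{-l,-l})^{-1}K_{-l,l}$ has strictly positive entries, and block inversion gives
$$
(K^{-1})_{-l,l}=-(K^{-1})_{ll}\,(K_{-l,-l})^{-1}K_{-l,l}.
$$
This proves the last claim. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 3.3

*PC.* Transform both features to uniform variables. Let $A$ be the conditional expectation operator from functions of the first to functions of the second, viewed on $L^2[0,1]$. It fixes the constants, preserves the space of centered functions, and has norm $\rho_{jk}$ on that space. By (2.4), $K_{jk}=\langle\tau,A^{\otimes3}\tau\rangle$.

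Let $\bar\tau$ be the average of $\tau$ over its third argument. It is centered in the first two arguments, whereas $\tau-\bar\tau$ is centered in all three. Also,
$$
\|\bar\tau\|^2=30\int_0^1\!\!\int_0^1(u\wedge v-uv)^2\,du\,dv=\frac13,\qquad\|\tau-\bar\tau\|^2=\frac23 .
$$
The cross terms in $\langle\tau,A^{\otimes3}\tau\rangle$ vanish, so $K_{jk}\le\frac13\rho_{jk}^2+\frac23\rho_{jk}^3$. Tightness therefore forces $\rho_{jk}\in\{0,1\}$, and $K_{jk}<1$ excludes the value $1$.

*HSIC.* Since $\|B_j\|_{\rm HS}=\|B_k\|_{\rm HS}=1$,
$$
K_{jk}=\operatorname{tr}(B_k\,P_kB_jP_k)\le\|P_kP_j\,B_j\,P_jP_k\|_{\rm HS}\le\rho_{jk}^2 .
$$
We claim that a tight pair satisfies
$$
P_kB_jP_k=K_{jk}B_k,\qquad P_kP_jP_k=K_{jk}P_k,\qquad B_kP_j=P_kB_j, \tag{B.1}
$$
and the same identities with $j$ and $k$ exchanged. The first is the equality case of the Cauchy–Schwarz inequality above. The second then follows from Lemma A.3. For the third, both sides vanish if $K_{jk}=\rho_{jk}^2=0$. Otherwise, divide by $K_{jk}$ in
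$$
K_{jk}B_kP_j=P_kB_j\,(P_jP_kP_j)=K_{jk}P_kB_j .
$$

Suppose now that the tight pair has a density. Put $g_N=\cos(NX_k)-\mathbb E\cos(NX_k)$. By the Riemann–Lebesgue lemma, $\|g_N\|^2\to1/2$ and $P_jg_N\to0$ almost surely. Since $|g_N|\le2$, it follows that $\|P_jg_N\|\to0$. But (B.1) gives $\|P_jg_N\|^2=K_{jk}\|g_N\|^2$. Hence $\rho_{jk}^2=K_{jk}=0$. ∎

### B.2 Proof of Theorem 3.4

Take $\Lambda=K_{jk}+\gamma<\rho_{jk}^2$. One of the two hypotheses of Lemma A.3 must fail. After possibly exchanging $j$ and $k$, there is $g\in\mathcal H_k$ with $J_j(g)>\Lambda J_k(g)$. By density and scaling, we may assume $|g|\le1$. Use the response $Y_g$. Then $J_k>0$, since $g\ne0$.

The entries of $K$ lie in $[0,1]$. Condition (2.3) at $k$ gives $\theta_k\le J_k$. At $j$, it gives
$$
\Lambda J_k-\lambda\le(K\theta)_j\le K_{jk}J_k+\sum_{l\ne k}\theta_l,
$$
which is the second inequality. ∎

### B.3 Proof of Theorem 3.5

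*Step 1: sufficiency.* Suppose that the pair $(j,k)$ is tight and that $X_j$ is independent of $Y$ given $X_k$. Then
$$
J_j=K_{jk}J_k. \tag{B.2}
$$
Indeed, for PC the pair is independent, so $X_j$ is independent of $Y$ and both sides vanish. For HSIC, the first identity of (B.1) states that
$$
\mathbb E[\tau_{X_j}(X_j,X_j')\mid X_k,X_k']=K_{jk}\,\tau_{X_k}(X_k,X_k'),
$$
and (B.2) follows by conditioning in (2.4).

If all pairs are tight and $\{k\}$ is sufficient, (B.2) shows that $J$ is $J_k$ times the $k$-th column of $K$. Thus $\theta^*$ is supported in $\{k\}$, and the design is 1-safe.

Suppose in addition that the features form independent blocks of size at most two. Problem (2.1) then separates over the blocks. Let $S$ be sufficient and $j\notin S$. If the block of $j$ does not meet $S$, then $X_j$ is independent of $Y$, and $\theta_j^*\le J_j=0$. Otherwise the block is $\{j,k\}$ with $k\in S$, and $X_j$ is independent of $Y$ given $X_k$. By (B.2), the solution on this block is $(\theta_k^*,\theta_j^*)=(J_k,0)$. The design is safe.

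*Step 2: tightness is necessary.* By Theorem 3.4 with $\lambda=0$, all pairs in a 1-safe design are tight. This proves (i). For the remaining steps, assume that the design is safe.

*Step 3: no feature is dependent on two others.* For PC, all pairs are already independent. For HSIC, suppose that among three features at least two of the three redundancies are positive. Label the features so that
$$
K_{kl}\le\min(K_{jk},K_{jl}),\qquad K_{jk}>0,\quad K_{jl}>0. \tag{B.3}
$$
Let $s>0$ be the largest eigenvalue of the compact operator $B_j$. For $a\in\{j,k,l\}$, let $E_a=\ker(B_a-sI)\subseteq\mathcal H_a$, with orthogonal projection $Q_a$.

By (B.1), $P_a$ maps $E_b$ into $E_a$ and multiplies squared norms by $K_{ab}$. By (B.3), the three spaces therefore have the same finite dimension $d\ge1$. Moreover, $P_a=Q_a$ on $E_j+E_k+E_l$, and
$$
\operatorname{tr}(Q_aQ_b)=dK_{ab}. \tag{B.4}
$$

Let $\Pi$ be the orthogonal projection onto $E_k+E_l$. Put $R=\Pi Q_j\Pi$ and $\omega=\|R\|=\|Q_j\Pi Q_j\|$. Choose a unit vector $e\in E_j$ with $Q_j\Pi e=\omega e$, and set
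$$
g=s^{-1/2}\,\Pi e\in\mathcal H_{\{k,l\}}.
$$
Then $J_a(g)=\|Q_a\Pi e\|^2$ for $a\in\{j,k,l\}$, so
$$
J_k(g)=K_{jk},\qquad J_l(g)=K_{jl},\qquad J_j(g)=\omega^2 .
$$
By (A.1), $\theta=\theta(g)$ is supported in $\{k,l\}$. Put $v=\theta_kK_{jk}+\theta_lK_{jl}$. The conditions (2.3) with $\lambda=0$ give
$$
\theta^\top K\theta=\theta^\top J(g)=v,\qquad \omega^2\le(K\theta)_j=v .
$$
The operator $R$ has rank at most $d$. Using (B.4), we obtain
$$
\|R-\theta_kQ_k-\theta_lQ_l\|_{\rm HS}^2=\operatorname{tr}(R^2)-2dv+d\,\theta^\top K\theta\le d(\omega^2-v)\le0 .
$$
Hence $R=\theta_kQ_k+\theta_lQ_l$.

Since $K_{kl}<1$, we have $E_k\ne E_l$. If both coefficients were positive, $R$ would have rank greater than $d$. By symmetry, we may therefore assume $\theta_l=0$. Taking traces against $Q_k$ and $Q_l$ gives $\theta_k=K_{jk}$ and $K_{jl}=K_{jk}K_{kl}$. As $K_{jl}>0$ and $K_{jk}<1$, this yields $K_{jl}<K_{kl}$, contrary to (B.3).

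*Step 4: the blocks are mutually independent.* By Step 3, $K$ is block diagonal with blocks of size at most two.

Let $\{j\}$ be a block. For $g\in\mathcal H_{\{j\}^c}$, (A.1) gives $J_j(g)=\theta_j(g)=0$, hence $P_jg=0$. Thus $X_j$ is independent of $X_{-j}$.

Let $\{j,k\}$ be a block. For $g\in\mathcal H_{\{j\}^c}$, (A.1) gives $\theta_j(g)=0$, so $\theta_k(g)=J_k(g)$ and $J_j(g)\le K_{jk}J_k(g)$. Applying this inequality to $g-P_kg$ gives $P_j(g-P_kg)=0$. Therefore
$$
\langle u,g\rangle=\langle P_ku,g\rangle\qquad\text{for all }u\in\mathcal H_j,\ g\in\mathcal H_{\{j\}^c}.
$$
This says that $X_j$ is independent of the remaining features given $X_k$. The same holds with $j$ and $k$ exchanged.

Consequently, for a centered square-integrable function $g$ of the remaining features,
$$
\mathbb E[g\mid X_j,X_k]=P_kg=P_jg\in\mathcal H_j\cap\mathcal H_k .
$$
This intersection is $\{0\}$, because $\rho_{jk}^2=K_{jk}<1$. Each block is thus independent of the union of the others, which proves (ii). The last assertion of the theorem follows from Proposition 3.3. ∎

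### B.4 Proof of Corollary 3.6

Steps 2–4 above use only (A.1), so (A.1) fails for a design that is not safe. By density and scaling, there are $S_0$, $j\notin S_0$ and $g\in\mathcal H_{S_0}$ with $|g|\le1/2$ and $\theta_j(g)>0$.

Choose a non-zero $u\in\mathcal H_{p+1}$ with $|u|\le1/2$, and take the response $Y_{g+\epsilon u}$, where $0<\epsilon\le1$. The set $S=S_0\cup\{p+1\}$ is sufficient. The first $p$ relevances are $J(g)$, and the last is $\epsilon^2J_{p+1}(u)>0$.

If a stationary point has $\theta_{p+1}>0$, then (2.2) and (2.3) give $c\lambda\le\epsilon^2J_{p+1}(u)$. Its first $p$ coordinates are stationary for $(K,J(g))$. By Lemma A.1 they tend to $\theta(g)$ as $\epsilon\to0$, uniformly over all such $\lambda$ and stationary points. It suffices to fix $\epsilon$ small enough. ∎

### B.5 Proof of Theorem 3.8

(i) Scale $Y$ to unit variance, and put
$$
r(t)=\operatorname{corr}(Z(t),Y)=\sum_k\beta_ke^{-|t-t_k|},
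$$
so that $J_k=f(r(t_k))$. Away from the active sites, $r''=r>0$ and $|r'|\le r$. The maximum of $r$ is therefore attained at an active site. It is less than one because the noise is non-degenerate.

The derivative $r'$ jumps by $-2\beta_k$ at $t_k$. In the sense of distributions, it follows that $m^2r^m-(r^m)''=2m\mu_m$, where $\mu_m$ is the finite positive measure
$$
\mu_m=\frac{m-1}2\,r^{m-2}(r^2-r'^2)\,dt+\sum_k\beta_k\,r(t_k)^{m-1}\delta_{t_k}.
$$
Taking Fourier transforms gives $r^m=e^{-m|\cdot|}*\mu_m$.

We claim that $\mu_{m+2}\le\mu_m$. The atoms at the active sites decrease strictly, since $r<1$. With one active feature, the density vanishes. Otherwise $r^2\le1/3$, so $(m+1)r^2\le m-1$ for all $m\ge2$, which proves the claim.

The mass of $\mu_m$ tends to zero, so $\mu_m=\sum_{M\ge m}(\mu_M-\mu_{M+2})$. By Tonelli's theorem and Lemma A.5(i),
$$
f\circ r=\sum_M\kappa_M*(\mu_M-\mu_{M+2})=\kappa*\chi,\qquad
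\chi:=\sum_M\nu_M*(\mu_M-\mu_{M+2}).
$$
The measure $\chi$ is finite and positive. Its term with $M=2$ has a non-zero absolutely continuous part, so $\chi$ is not concentrated on the sites. By Lemma A.5(iii), every entry of
$$
K^{-1}J=\int b(t)\,\chi(dt)
$$
is strictly positive. The unconstrained minimizer is feasible, and hence equals $\theta^*$.

(ii) The function $r$ and the measure $\chi$ do not depend on the inactive sites, so (i) applies to each set of sites. For PC, $\chi$ is absolutely continuous by Lemma A.5(i).

For the $N$-th set of sites, put $\chi_N=\sum_k\theta_k^*\delta_{t_k}$. By (i), $\kappa*\chi_N$ interpolates $\kappa*\chi$ at these sites. It is therefore the orthogonal projection of $\kappa*\chi$ onto the span of the $\kappa(\cdot-t_k)$ in the reproducing kernel Hilbert space of $\kappa$. These spans increase to a dense subspace, since $\kappa$ is continuous. Thus $\kappa*\chi_N\to\kappa*\chi$ in that space, and hence uniformly.

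By Lemma A.5(ii), for every $\varphi\in C_c^\infty$,
$$
\int\varphi\,d\chi_N=\int(\kappa*\chi_N)\,\mathcal A\varphi\ \longrightarrow\ \int(\kappa*\chi)\,\mathcal A\varphi=\int\varphi\,d\chi .
$$
The measures $\chi_N$ are positive and $\chi$ has no atoms, so the weight at each active site tends to zero. The total weight has lower limit at least $\chi(\mathbb R)>0$. ∎

### B.6 Proof of Theorem 4.1

Scale $Y$ to unit variance and let $r_k=\operatorname{corr}(X_k,Y)$. The knockoffs have redundancy matrix $K$ and relevances $\widetilde J_k=f(r_k-d_k\beta_k)$. Put $\widetilde\theta=\Theta(K,\widetilde J)$. By Lemma A.1, $\widehat W\to W:=\theta^*-\widetilde\theta$ in probability.

(i) We have $\widetilde J_k=J_k$ for inactive $k$. For active $k$, we have $\widetilde J_k<J_k$, because $0<\beta_k\le r_k$ and $0<d_k<2$. By Theorem 3.8,
$$
z:=KW=J-K\widetilde\theta .
$$
If $z_k<0$, then $(K\widetilde\theta)_k>\widetilde J_k$, so $\widetilde\theta_k=0$ and $W_k>0$. Since $K^{-1}$ has negative off-diagonal entries,
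$$
0\le z_-^\top W=z_-^\top K^{-1}z_+-z_-^\top K^{-1}z_-\le-z_-^\top K^{-1}z_- .
$$
Hence $z\ge0$. Also $z\le J-\widetilde J$ by (2.3), so $z$ is supported on the active set. It is not zero, for otherwise $\widetilde\theta=\theta^*$ would have full support, forcing $\widetilde J=J$.

By Lemma A.5(iii), $W_j=(K^{-1}z)_j<0$ for every inactive $j$. The filter selects only features with a positive statistic, which proves (i).

(ii) Let $G_0,\dots,G_p$ be independent standard normal variables, and set
$$
X_1=G_1,\qquad X_2=\tfrac12G_1+\tfrac{\sqrt3}2G_2,\qquad Y=\tfrac12X_1+\tfrac{\sqrt3}2G_0 .
$$
For $\zeta>0$, let $V$ be the linear combination of $G_1,G_2$ with $\operatorname{cov}(V,X_1)=1$ and $\operatorname{cov}(V,X_2)=\sqrt\zeta$. For small $\delta>0$, put
$$
X_j=\delta V+\sqrt{1-\delta^2\operatorname{var}V}\;G_j,\qquad j\ge3 .
$$
Only $X_1$ is active. Let $u=f(1/2)$ and $v=f(1/4)$. Lemma A.4 gives
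$$
u^2<v<u/4 .
$$
The first inequality is strict Jensen's inequality for $2^{-m}$ under the weights $w_m$. The second holds because $2^{-m}\le1/4$, strictly for $m\ge4$.

As $\delta\to0$, the matrix $K$ tends to a positive definite block diagonal matrix whose only non-trivial block is $\{1,2\}$, with $K_{12}=u$. Also $(J_1,J_2)=(u,v)$ and $\lambda_{\min}(\Sigma)\to1/2$. Thus $d_1\to1$ and $(\widetilde J_1,\widetilde J_2)\to(0,v)$. By Lemma A.1,
$$
(\theta_1^*,\theta_2^*)\to(x,y):=\frac{(u-uv,\ v-u^2)}{1-u^2},\qquad
(\widetilde\theta_1,\widetilde\theta_2)\to(0,v).
$$
Here $x,y>0$ and $ux+y=v$. In particular, $W_1>0>W_2$ for small $\delta$.

For $j\ge3$, condition (2.3) reads $\theta_j^*=(J_j-\sum_{l\ne j}K_{jl}\theta_l^*)_+$, and similarly for $\widetilde\theta_j$. We have $f(r)=w_2r^2+O(r^4)$, and $K_{jl}=O(\delta^4)$ for distinct $j,l\ge3$. Therefore
$$
\frac{\theta_j^*}{w_2\delta^2}\to\Big(\frac14-x-\zeta y\Big)_+,\qquad
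\frac{\widetilde\theta_j}{w_2\delta^2}\to\Big(\frac14-\zeta v\Big)_+ .
$$
At $\zeta=1/u$, both limits equal $1/4-v/u>0$. Since $y<v$, the first is strictly larger than the second when $\zeta$ is slightly larger than $1/u$.

Fix such a $\zeta$, and then a small enough $\delta$. Then $W_2<0$, and all other entries of $W$ are positive. With probability tending to one, $\widehat W$ has the same signs. The ratio in (4.1) at $t=\min_k|\widehat W_k|$ is then $2/(p-1)\le\alpha$. The filter selects every feature except $X_2$, and $p-2$ of these $p-1$ features are inactive. ∎
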